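# Categorical 2-Microaggregation with Internal Operators: Under ETH, the Approximation Threshold Is 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microaggregation splits a dataset into groups of at least $k$ records and publishes one representative per group, with the aim of minimizing the within-groups sum of squares SSE. Domingo-Ferrer and Sebé gave a 2-approximation for $k=2$ and numerical data, and asked for a categorical counterpart. We determine how good a counterpart can be when each attribute has its own metric and the aggregation operator is *internal*, that is, it publishes a category that occurs in the group. For every such operator and every fixed $\varepsilon>0$ we give a polynomial-time $(2+\varepsilon)$-approximation. Our main result is a matching lower bound. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $4(k-1)/k-\varepsilon$ for any fixed $k\ge2$, whether the operator is the plurality rule, the least marginal value or the least-squares value. For $k=2$ and the plurality rule, ratio $2-\varepsilon$ is NP-hard even with taxonomies of depth one. In both lower bounds the numbers of attributes and categories are unbounded.

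**Keywords:** Statistical disclosure control, Microaggregation, Categorical data, Hardness of approximation, General factors.

## 1 Introduction

Microaggregation [10] protects the respondents in a statistical database by making each of them indistinguishable from at least $k-1$ others. The records are divided according to a *$k$-partition*, a partition whose groups have at least $k$ members, and every record is replaced by a representative of its group. For numerical data the representative is the mean. Minimizing the loss is then NP-hard for each $k\ge3$ in the multivariate case [21, 22].

Categories cannot be averaged, so the mean must be replaced. Let $\mathbf X$ consist of $n$ records with $p$ attributes. Attribute $j$ takes values in a finite set with a rational metric $d_j$, which is part of the input. This may be the rank distance on an ordinal scale, the 0/1 distance on a nominal scale, or a semantic distance derived from a taxonomy or an ontology [9, 20]. For records we put $d(x,y)^2=\sum_j d_j(x_j,y_j)^2$.

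The representative $c(G)$ of a group $G$ is computed attribute by attribute with a polynomial-time *operator*. We call the operator *internal* if it always returns a value that the attribute takes in $G$. The following operators are internal:

- The *plurality rule* returns a most frequent value [23, 12].
- The *least marginal value* is a value in the group with minimum sum of distances to the others [9]. The median of an ordinal attribute [23, 12] is a special case.
- The *least-squares value* is a value in the group with minimum sum of squared distances to the others.

Ties may be broken in any way. As for numerical data, we measure the loss of a $k$-partition $P$ by

$$SSE(P)=\sum_{G\in P}SSE(G),\qquad SSE(G)=\sum_{x\in G}d(x,c(G))^2 .$$

A $k$-partition with minimum SSE is denoted by $P^{opt}$. There is no upper limit on the size of a group.

### 1.1 Contribution and plan of this paper

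Adapting a method of Aggarwal et al. [3], Domingo-Ferrer and Sebé [11] obtained a 2-approximation for numerical 2-microaggregation from a minimum-weight $[1,2]$-factor. They proposed two extensions: to other values of $k$, and to categorical data. We know of no earlier approximation threshold for the categorical problem.

If the representative minimizes $SSE(G)$ among all possible records, as the mean does, the factor 2 is no barrier. Pairs and triples then suffice, and the simplex matching algorithm of Anshelevich and Karagiozova [4] finds an optimum. Blocki and Williams [5] used that algorithm in the same way for 2-anonymity by suppression.

Internal operators behave differently, because splitting a group can deprive its parts of their best categories. We prove the following.

- For $k=2$ and every internal operator, ratio $2+\varepsilon$ is attainable in polynomial time (Theorem 2). With the least marginal or least-squares value, the algorithm of [11] has worst-case ratio exactly $21/10$ (Theorem 1).
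- Under ETH, ratio $4(k-1)/k-\varepsilon$ is unattainable for each of the three operators above, even if all nonzero attribute distances are 1 or 2 (Theorem 3). So the threshold is 2 for $k=2$, and it is at least $8/3$ for every $k\ge3$.
- For $k=2$, the plurality rule and taxonomies of depth one, ratio $2-\varepsilon$ is NP-hard (Theorem 4).
- With only rank distances and medians, or 0/1 distances and plurality, $k=2$ admits ratio $3/2$. Exact optimization is NP-hard already for medians on three-point scales (Theorem 5).

The proof of Theorem 3 borrows three ideas: the square-root trade-off of birthday repetition [1], the linear hashing of blocks of a solution used by Lin [19], and the randomization by which Feige and Kilian [15] turn one solution into a cover. Products of metrics were used for hardness of the diameter problem in [2]. The closest clustering result known to us is the $4-\varepsilon$ hardness of $k$-means in $\ell_\infty$ [6]. There the number of clusters is prescribed and centers are unrestricted, so it does not apply to our problem.

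Section 2 states the results that we use. Section 3 contains the upper bounds and Section 4 the main lower bound. Section 5 treats restricted attribute metrics. Section 6 concludes.

## 2 Background: general factors and gap problems

A set $B$ of integers has *short gaps* if no two consecutive integers between $\min B$ and $\max B$ are both missing from $B$. The first fact is the weighted form of a theorem of Cornuéjols [7].

**Fact 1 ([13, 18]).** *Consider a graph with rational edge weights and, for each vertex $v$, a set $B(v)$ with short gaps. A minimum-weight edge set in which every $v$ has degree in $B(v)$ can be found in polynomial time, if one exists.*

**Fact 2 ([4]).** *Let $f$ assign nonnegative rational costs to the pairs and triples of a finite set, with $f(xy)+f(xz)+f(yz)\le2f(xyz)$ for every triple. A minimum-cost partition into pairs and triples can be found in polynomial time.*

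By [17], ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We use two forms of the PCP theorem.

**Fact 3 ([8]).** *There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas $\psi$ with $N$ clauses to 3-CNF formulas $\varphi$ with $M\le N(\log N)^{O(1)}$ clauses with the following property. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\gamma M$ clauses of $\varphi$.*

**Fact 4 ([14, 8]).** *Given a graph whose vertices are partitioned into $g$ cliques, it is NP-hard to distinguish independence number $g$ from independence number at most $g/20$.*

## 3 A $(2+\varepsilon)$-approximation algorithm for categorical 2-microaggregation

For every internal operator, every pair of records $x,y$ and every record $c$, the triangle inequality in each attribute gives

$$SSE(\{x,y\})=d(x,y)^2\le2d(x,c)^2+2d(y,c)^2. \tag{1}$$

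We first examine Algorithm 2-$\mu$-Approx of [11]. It gives each edge $xy$ of the complete graph on $\mathbf X$ the weight $d(x,y)^2$ and computes a minimum-weight spanning subgraph $\mathbf F_{min}$ with degrees 1 or 2. Once redundant edges are removed, its components are paths with one or two edges. These are the groups.

**Theorem 1 (Exact ratio of 2-$\mu$-Approx).** *With the least marginal or the least-squares value, 2-$\mu$-Approx returns a 2-partition $P$ with $SSE(P)\le\frac{21}{10}SSE(P^{opt})$. The constant cannot be reduced.*

**Proof:** On three values, both operators select one that is opposite a longest side of the triangle. The attribute then contributes the squares of the two shortest sides. So the SSE of a triple is at most the weight of any path through it, and by (1) we have $SSE(P)\le w(\mathbf F_{min})$.

Take $G\in P^{opt}$ of size $m$. In one attribute, let $r_1,\dots,r_m$ be the distances to the published value. One of them is zero, so the Cauchy–Schwarz inequality gives

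$$\sum_{i<l}(r_i+r_l)^2=(m-2)\sum_i r_i^2+\Big(\sum_i r_i\Big)^2\le(2m-3)\sum_i r_i^2 .$$

Hence the edges inside $G$ have total weight at most $(2m-3)SSE(G)$. Take a $[1,2]$-factor of $G$ with $\lceil m/2\rceil$ edges and permute its vertices at random. Its expected weight is at most $SSE(G)$ times

$$\frac{(m+1)(2m-3)}{m(m-1)}=2+\frac{m-3}{m(m-1)}\le\frac{21}{10},$$

where the last step is equivalent to $(m-5)(m-6)\ge0$. Summing over $G$ bounds $w(\mathbf F_{min})$ as required.

For tightness, take two blocks of five records. In attribute $j\in\{1,\dots,5\}$ all ten values are distinct. The $j$-th record of each block is at distance 1 from the other four in its block, and all other distances are 2. A sixth attribute identifies the block, and its two categories are at distance $\beta<\sqrt8$.

Edges weigh 14 within a block and $20+\beta^2$ between blocks. A factor with six or more edges weighs at least 84, while the best perfect matching weighs $76+\beta^2<84$. Thus $SSE(P)=76+\beta^2$. The partition into the two blocks has SSE 40, and $(76+\beta^2)/40\to21/10$ as $\beta\to\sqrt8$. □

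The excess over 2 comes from odd groups. The next algorithm removes almost all of it with general degree constraints. Its parameter is an integer $t\ge3$.

**Algorithm 1 (Cat-Approx)**

1. *Build the weighted complete graph on $\mathbf X$ as above, and put $B(x)=\{1\}$ for each record $x$.*
2. *For each $G\subseteq\mathbf X$ of odd size with $3\le|G|\le t$:*
   - *(a) Add a vertex $v_G$, joined to each $x\in G$ by an edge of weight $2d(x,c(G))^2$.*
   - *(b) Put $B(v_G)=\{0,2,4,\dots,|G|-1\}\cup\{|G|\}$.*
3. *Compute a minimum-weight edge set $\mathbf F$ with these allowed degrees.*
4. *Output a pair for each edge of $\mathbf F$ between two records. If $v_G$ has degree $|G|$ in $\mathbf F$, output $G$. Otherwise, pair its neighbors in $\mathbf F$ arbitrarily.*

**Theorem 2 ($(2+\varepsilon)$-approximation bound).** *For fixed $t$ and every internal operator, Cat-Approx runs in polynomial time and returns a 2-partition $P$ with $SSE(P)\le(2+12/t)SSE(P^{opt})$.*

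**Proof:** The graph has $O(n^t)$ vertices and all degree sets have short gaps, so Fact 1 applies. By (1), $SSE(P)\le w(\mathbf F)$. It remains to cover each $G\in P^{opt}$ by a feasible edge set of weight at most $(2+12/t)SSE(G)$.

i) If $|G|$ is even, any perfect matching of $G$ weighs at most $2SSE(G)$, by (1).

ii) If $|G|$ is odd and at most $t$, the edges at $v_G$ weigh $2SSE(G)$.

iii) If $|G|$ is odd and exceeds $t$, let $H$ consist of the three records of $G$ nearest to $c(G)$. Then $\sigma=\sum_{x\in H}d(x,c(G))^2\le3SSE(G)/t$. In one attribute, let $r_1,r_2,r_3$ be their distances to $c(G)$, where the first record supplies the value of $c(H)$. That attribute contributes at most

$$(r_1+r_2)^2+(r_1+r_3)^2\le3(r_1^2+r_2^2+r_3^2)$$

to $SSE(H)$. So the edges at $v_H$ weigh at most $6\sigma$. A perfect matching of $G\setminus H$ weighs at most $2(SSE(G)-\sigma)$. The total is at most $2SSE(G)+4\sigma\le(2+12/t)SSE(G)$. □

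## 4 The lower bound

We first construct the dataset, then prove three lemmas and finally the theorem.

The main records will be at mutual distance 2 in every attribute. Grouping them $k$ at a time therefore costs $4(k-1)/k$ per record and attribute. Each attribute also has broader categories, called cells, at distance 1 from the values that they contain. To publish a cell, a group must admit an auxiliary record that holds it. This pays off only for a large group that has many members in a common cell in many attributes. A satisfying assignment will provide a partition into such groups.

Fix $k\ge2$ and a constant $\eta\le1/10$ such that $1/\eta$ is a positive integer. With $\gamma$ from Fact 3, fix an integer $r$ such that $(1-\gamma)^r\le\eta$, and a prime $q\ge48r/\eta^7$. Write $\mathbb F=\mathbb F_q$.

Let $\varphi$ be a formula from Fact 3. We may assume that its number of clauses $M$ is large in terms of these constants. Put

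$$s=\lceil\sqrt{2M}\rceil,\qquad R=q^{2s},\qquad U=\mathbb F^{2s}\times\mathbb F^s .$$

Assign the at most $3M$ variables to distinct positions of an $s\times2s$ matrix. Every matrix over $\mathbb F$ of this shape defines a truth assignment, with nonzero entries read as true.

A *test* is a pair $(T,e)$, where $T$ is a sequence of $r$ clauses and $e\in\mathbb F^s$. Let $I(T)\subseteq\{1,\dots,s\}$ be the set of rows containing a variable of $T$, so that $|I(T)|\le3r$. A *cell* of the test is a set

$$S=\{(u,v)\in U:\ v_i=z_i\cdot u+w_i\text{ for all }i\in I(T),\ \ e\cdot v=z_0\cdot u+w_0\}. \tag{2}$$

Here $z_i\in\mathbb F^{2s}$ and $w_i\in\mathbb F$ for $i\in I(T)\cup\{0\}$. The only restriction is that the rows $z_i$, $i\in I(T)$, satisfy all clauses of $T$.

There are $M^rq^s$ tests, which is at most $\eta R$ for large $M$. Let $p$ be the largest multiple of $M^rq^s$ not exceeding $\eta R$. For large $M$,

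$$\eta R/2\le p\le\eta R,\qquad\eta p\ge1,\qquad R\ge k. \tag{3}$$

**Algorithm 2 (Construction of $\mathbf X_\varphi$)**

1. *Create $p$ attributes and assign each test to equally many of them. The cells of an attribute are those of its test.*
2. *Create one* main record *for each point $x\in U$.*
3. *For each attribute $j$, each cell $S$ of $j$ and each $\iota\in\{1,2\}$, create $q^s+k$ identical* key records *of type $(j,S,\iota)$. Call $j$ their* home.
4. *The categories of attribute $j$ are the points of $U$, the cells of $j$, and the key types whose home is not $j$. In attribute $j$:*
   - *(a) The main record $x$ has value $x$.*
   - *(b) A key record of type $(j,S,\iota)$ has value $S$.*
   - *(c) Every other key record has its own type as its value.*
5. *Put $d_j(x,S)=1$ if the point $x$ lies in the cell $S$. All other pairs of distinct categories are at distance 2.*

Each $d_j$ is a metric, since its nonzero values are 1 and 2. An attribute has at most $q^{(3r+1)(2s+1)}$ cells. Hence the length of $\mathbf X_\varphi$ and the time to construct it are $2^{O(\sqrt M)}$.

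**Lemma 1.** *If $\varphi$ is satisfiable, then for each of the three operators there is a $k$-partition $P$ with $SSE(P)\le(1+8\eta)p|U|$.*

**Proof:** Let $Z$ be a satisfying matrix. The $q^s$ sets

$$A_w=\{(u,Zu+w):u\in\mathbb F^{2s}\},\qquad w\in\mathbb F^s,$$

have size $R$ and partition $U$. In every attribute $j$, the set $A_w$ lies in a cell $S_{j,w}$. Indeed, in (2) we can take the rows of $Z$ and the entries of $w$, together with $z_0=Z^{\top}e$ and $w_0=e\cdot w$.

Form a group from $A_w$ and one key record of each type $(j,S_{j,w},\iota)$, for all $j$ and $\iota$. At least $k$ records of every type remain unused. They form one group per type, with zero loss.

Consider attribute $j$ in the group containing $A_w$. The value $S_{j,w}$ occurs twice and every other value occurs once. The distances from $S_{j,w}$ have sum $R+2(2p-2)$ and sum of squares $R+4(2p-2)$. From any other value in the group, these sums are at least $2R+2(2p-2)$ and $4R-2+4(2p-2)$. So all three operators publish $S_{j,w}$. By (3),

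$$SSE(P)\le q^sp(R+8p)\le(1+8\eta)p|U|.\qquad\square$$

For $A\subseteq U$, let $b_j(A)$ be the maximum of $|A\cap S|$ over the cells $S$ of attribute $j$, or zero if there are none.

**Lemma 2.** *If every assignment violates at least $\gamma M$ clauses of $\varphi$, then every $A\subseteq U$ satisfies*

$$\frac1p\sum_{j=1}^p b_j(A)\le3\eta|A|+\frac{\eta^3R}{2}.$$

**Proof:** Put $a=|A|$, $h=2/\eta^2$, $\ell=2/\eta$ and $\Delta=hR/q$. By the choice of $q$,

$$3r\ell^2\Delta=\frac{24rR}{\eta^4q}\le\frac{\eta^3R}{2}. \tag{4}$$

The claim is trivial if $a\le\ell^2\Delta$, so assume $a>\ell^2\Delta$. For each test $\tau=(T,e)$ choose a cell $S_\tau$ maximizing $|A\cap S_\tau|$, or put $S_\tau=\emptyset$ if it has no cells. We must bound the expectation of $|A\cap S_\tau|$ for a uniformly random test.

Let $n_u$ be the number of points of $A$ with first component $u$. Let $A'$ consist of the points $(u,v)\in A$ with $n_u\le h$.

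i) *Points outside $A'$.* Fix $u$ with $n_u>h$, and let $Y$ count the points of $A\cap S_\tau$ with first component $u$. By (2), they all have the same value of $e\cdot v$. Two distinct vectors $v$ have the same product with a random $e$ with probability $1/q$. Counting ordered pairs and using $q\ge h$, we get

$$\mathbb E[Y^2]\le n_u+n_u^2/q\le2n_u^2/h=\eta^2n_u^2 .$$

So $\mathbb E[Y]\le\eta n_u$. Summing over $u$,

$$\mathbb E\,|(A\setminus A')\cap S_\tau|\le\eta a. \tag{5}$$

ii) *Points of $A'$.* A *hyperplane of row $i$* is a set $\{(u,v):v_i=z\cdot u+w\}$, and $z$ is its *slope*. Two distinct hyperplanes of row $i$ are disjoint if their slopes agree. Otherwise their common points have only $R/q$ possible first components. In either case they share at most $\Delta$ points of $A'$.

Call a hyperplane *popular* if it contains at least $\eta a$ points of $A'$. Each row has fewer than $\ell$ popular hyperplanes, since $\ell$ of them would cover at least $\ell\eta a-\binom\ell2\Delta>a$ points of $A'$. Call a point of $A'$ *ambiguous for row $i$* if it lies in two or more popular hyperplanes of that row. At most $\ell^2\Delta$ points are ambiguous for a given row.

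For each $x\in A'$ define a matrix $Z_x$ as follows. If $x$ lies in exactly one popular hyperplane of row $i$, row $i$ of $Z_x$ is the slope of that hyperplane. Otherwise that row is zero. Note that $Z_x$ does not depend on the test.

Suppose that $|A'\cap S_\tau|\ge\eta a$. Then the hyperplanes $v_i=z_i\cdot u+w_i$, $i\in I(T)$, in the definition of $S_\tau$ are all popular. If $x\in A'\cap S_\tau$ is ambiguous for no row in $I(T)$, then row $i$ of $Z_x$ equals $z_i$ for all $i\in I(T)$. In that case $Z_x$ satisfies $T$. Therefore, for every test,

$$|A'\cap S_\tau|\le\eta a+3r\ell^2\Delta+|\{x\in A':Z_x\text{ satisfies }T\}| .$$

A fixed matrix satisfies a random $T$ with probability at most $(1-\gamma)^r\le\eta$. Thus

$$\mathbb E\,|A'\cap S_\tau|\le2\eta a+3r\ell^2\Delta. \tag{6}$$

Inequalities (4), (5) and (6) prove the lemma. □

**Lemma 3.** *Put $\rho=4(k-1)/k$. Under the hypothesis of Lemma 2, for every internal operator and every $k$-partition $P$,*

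$$SSE(P)\ge(\rho-13\eta)p|U| .$$

**Proof:** Fix $G\in P$. Let $A$ be its set of main records and $a=|A|$. It suffices to show that $SSE(G)\ge(\rho-13\eta)pa$. Let $J$ be the set of attributes in which $G$ publishes a cell. Since the operator is internal, $G$ contains a key record with home $j$ for every $j\in J$.

i) Let $j\in J$. The main records contribute at least $4a-3b_j(A)\ge\rho a-3b_j(A)$. The key records with homes in $J\setminus\{j\}$ contribute at least $4(|J|-1)$.

ii) Let $j\notin J$. If a key type is published, the main records contribute $4a$. If a point is published, they contribute $4(a-1)$, which is at least $\rho a$ when $a\ge k$. When $a<k$, the group contains a key record. Fix one. Unless $j$ is its home, it is at distance 2 from a published point and contributes a further 4. So all attributes outside $J$, with at most one exception, contribute at least $\rho a$.

Together these give

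$$SSE(G)\ge(p-1)\rho a-3\sum_{j\in J}b_j(A)+4|J|(|J|-1). \tag{7}$$

If $|J|\le2\eta p$, the subtracted sum is at most $6\eta pa$. If $|J|>2\eta p$, Lemma 2 bounds it by $9\eta pa+\frac32\eta^3pR$, while (3) gives

$$4|J|(|J|-1)\ge8\eta^2p^2\ge4\eta^3pR .$$

In both cases (7) yields $SSE(G)\ge(p-1)\rho a-9\eta pa$. The claim follows from $\rho\le4\le4\eta p$. □

**Theorem 3 (Inapproximability bound).** *Assume ETH, and fix $k\ge2$, $\varepsilon>0$ and $0<\delta<1$. Let the operator be the plurality rule, the least marginal value or the least-squares value. No algorithm running in time $L^{O((\log L)^{1-\delta})}$ on inputs of length $L$ approximates categorical $k$-microaggregation within $4(k-1)/k-\varepsilon$. This holds even if all nonzero attribute distances are 1 or 2.*

**Proof:** Choose $\eta$ so that $(\rho-13\eta)/(1+8\eta)>\rho-\varepsilon$. Given $\psi$ with $N$ clauses, compute $\varphi$ by Fact 3 and run the supposed algorithm on $\mathbf X_\varphi$. By Lemmas 1 and 3, its output has SSE below $(\rho-13\eta)p|U|$ if and only if $\psi$ is satisfiable. Since $\log L=O(\sqrt M)$, the total time is $2^{O(M^{1-\delta/2})}=2^{o(N)}$. This contradicts ETH. □

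## 5 Restricted attribute metrics

In $\mathbf X_\varphi$ a category may fall under many broader categories. We now consider simpler metrics, with $k=2$.

A *taxonomy of depth one* consists of a root and leaves. Each leaf is at distance 1 from the root and at distance 2 from the other leaves. For the plurality rule such taxonomies suffice, and ETH can be replaced by $\mathrm P\ne\mathrm{NP}$.

**Theorem 4 (Plurality on trees).** *For every fixed $\varepsilon>0$, approximating 2-microaggregation with the plurality rule within $2-\varepsilon$ is NP-hard, even if every attribute is a taxonomy of depth one.*

**Proof:** Let $H$ be a graph from Fact 4, with cliques $C_1,\dots,C_g$. Edgeless instances are trivial. By taking disjoint copies, we may therefore assume that $g\ge40$ and that $H$ has two disjoint edges. List as $Q_0,\dots,Q_{\pi-1}$ all four-vertex sets that are unions of two disjoint edges, repeating some so that $\pi\ge30$ is a prime of polynomial size.

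The key records are three *anchors* and the pairs $(\lambda,v)$ with $\lambda\in\mathbb F_\pi^2$ and $v\in V(H)$. Let $K$ be their number. Add $n_0=\lceil12K/\varepsilon\rceil$ main records. There are two kinds of attributes. In both, every record has a leaf of its own unless stated otherwise.

- *First kind*, one for each $(\sigma,\omega)\in\mathbb F_\pi^2\times\mathbb F_\pi$. The anchors take the root. For each $\lambda$, the four records $(\lambda,v)$ with $v\in Q_{\sigma\cdot\lambda+\omega}$ share a leaf that no other record takes.
- *Second kind*, one for each $(\lambda,i,i')$ with $i\ne i'$. The records $(\lambda,v)$ with $v\in C_i\cup C_{i'}$ take the root.

Replicate each kind uniformly so that it makes up half of the $p$ attributes.

i) Suppose that $H$ has an independent set $I$ of size $g$. Form one group from the main records, the anchors and all $(\lambda,v)$ with $v\in I$. The remaining records form a second group. In the first group the root always wins: by three votes to at most two in the first kind, and by two votes to one in the second. Thus $SSE(P^{opt})\le p(n_0+4K)$.

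ii) Suppose that the independence number is at most $g/20$. Fix any group $G$. Call $\lambda$ *bad* if $W_\lambda=\{v:(\lambda,v)\in G\}$ contains one of the listed sets, and choose such a set $Q_{i(\lambda)}$.

Assume first that at least $\pi^2/10$ values of $\lambda$ are bad. For random $(\sigma,\omega)$, the events $\sigma\cdot\lambda+\omega=i(\lambda)$ are pairwise independent. The expected number that occur is at least $\pi/10\ge3$. By Chebyshev's inequality, the probability that none occurs is at most $1/3$. When one occurs, a leaf has four votes and beats the root. So $G$ publishes the root in at most a third of the attributes of the first kind.

Assume instead that fewer than $\pi^2/10$ values are bad. If $\lambda$ is not bad, deleting at most two vertices makes $W_\lambda$ independent, so $|W_\lambda|\le g/20+2\le g/10$. The root then occurs in $G$ for at most a fraction $1/10+2/10<1/3$ of the attributes of the second kind.

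In either case $G$ publishes the root in at most $2p/3$ attributes. If $G$ has $a$ main records, they contribute $a$ in these attributes and at least $4(a-1)$ in the others. Hence $SSE(G)\ge p(2a-4)$. A group without key records has $a\ge2$ and $SSE(G)=4(a-1)p\ge2ap$. At most $K$ groups contain key records, so $SSE(P^{opt})\ge p(2n_0-4K)$.

The ratio of the two bounds is $2-12K/(n_0+4K)>2-\varepsilon$. □

Finally, call a dataset *plain* if each attribute is either ordinal, with the rank distance and the lower or upper median, or nominal, with the 0/1 distance and the plurality rule. The next theorem shows that Theorems 3 and 4 need semantic distances to reach the factor 2.

**Theorem 5 (Plain datasets).** *For plain datasets, 2-microaggregation has a polynomial-time $3/2$-approximation. Finding an optimum is NP-hard, even if all attributes are ordinal with three categories.*

**Proof:**

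i) Let $W(G)$ be the sum of $d(x,y)^2$ over the unordered pairs in $G$. Both kinds of attribute embed isometrically in Euclidean space, where the mean minimizes the sum of squares. Hence $W(G)\le|G|\,SSE(G)$. In a triple each attribute contributes the squares of its two shortest sides, so $SSE(G)\le\frac23W(G)$.

Put $f(G)=SSE(G)$ for pairs and $f(G)=\max\{SSE(G),W(G)/2\}$ for triples. Fact 2 gives a partition of minimum $f$-cost, and its SSE is at most that cost.

Now take $G\in P^{opt}$ of size $m$. If $m\le3$, then $f(G)\le\frac32SSE(G)$. If $m\ge4$, split $G$ at random into pairs, with one triple when $m$ is odd. A pair has expected cost $\nu\le2SSE(G)/(m-1)$, and the triple has expected cost at most $2\nu$. The expected total is at most $\frac m{m-1}SSE(G)$ for even $m\ge4$, and at most $\frac{m+1}{m-1}SSE(G)$ for odd $m\ge5$. Both factors are at most $3/2$.

ii) We reduce from the NP-complete problem of partitioning a graph $(V,E)$ into triangles [16]. The records are the vertices and the categories are $-1<0<1$. Each edge $uv$ gives two attributes. The records $u,v$ have values $1,1$ in the first and $1,-1$ in the second, and all other records have value 0.

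Consider a group and the two attributes of an edge $uv$. If the group contains exactly one of $u,v$, they contribute 2 in total. If it contains both, they contribute $0+4$ in a pair, $1+2$ in a triple, and $2+2$ in a larger group. If it contains neither, they contribute nothing.

Therefore $SSE(P)$ equals $4|E|$ minus the number of edges inside groups of size three. This is at least $4|E|-|V|$, with equality exactly when all groups are triangles. □

## 6 Conclusion

The factor 2 obtained in [11] for numerical data is the limit for categorical data with arbitrary attribute metrics and the three internal operators considered here. Every ratio above 2 is attainable for $k=2$. Under ETH no fixed ratio below 2 is, and for $k\ge3$ no fixed ratio below $8/3$ is. The lower bounds use unboundedly many attributes and categories. They do not cover operators that may publish a category absent from the group, such as the convex median.

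Three questions remain: i) whether ratio exactly 2 is attainable for $k=2$; ii) what the threshold is for the least marginal value on tree taxonomies; iii) whether plain datasets admit an approximation scheme.
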